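# Dimension-Free Nearest Neighbor Search on Doubling Measures in Every Norm Using Hyperplane Partition Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Randomized partition trees find exact nearest neighbors in $\ell_2$ and $\ell_1$ with a leaf size that depends only on the intrinsic dimension of the data. Both guarantees rest on stable distributions, which most norms do not have. We show that data-dependent directions work in every norm. Suppose the data are drawn i.i.d. from a non-atomic doubling measure of dimension $d_0$ and the query lies in its support. Then a balanced, linear-size tree with hyperplane splits and $2^{O(d_0^2)}$ points per leaf returns the exact nearest neighbor with probability 0.99, for any ambient dimension and sample size. The same directions cut any bounded set of doubling dimension $d_0$ into pieces of diameter $\varepsilon$, at a depth that exceeds its metric entropy by only $O(d_0^2)$. Both quadratic terms are necessary in high-dimensional $\ell_p$ for each fixed $p>2$, the first among hyperplane trees of logarithmic depth and linear size. For a norm on $\mathbb R^d$ with large $\ell_1$-distortion $\kappa$, and $4\log_2 d\le d_0\le\kappa^{1/1000}$, we show that the best leaf size of such trees is $\kappa^{\Theta(d_0)}$.

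*Keywords:* Nearest Neighbor Search, Randomized Partition Tree, Doubling Dimension, Normed Space.

## 1 Introduction

A randomized partition (RP) tree splits a data set recursively by hyperplanes. It answers a query by routing it to one leaf and scanning the points stored there. Dasgupta and Sinha [7] proved that Gaussian directions and leaves of size $d_0^{O(d_0)}$ suffice for exact $\ell_2$ search, with constant probability, on samples from a doubling measure of dimension $d_0$. Sinha [16] obtained a guarantee of the same form for $\ell_1$ from Cauchy directions, even though $\ell_1$ has no analogue of the Johnson–Lindenstrauss lemma.

This raises the question of which norms allow hyperplane trees to adapt to intrinsic dimension, and at what cost. There are no $p$-stable distributions for $p>2$. More generally, data-oblivious sketches of constant size and approximation exist only for norms that embed into $\ell_{1-\epsilon}$ with constant distortion [1]. This excludes $\ell_p$ for $p>2$ and the nuclear norm, so one might expect the leaf size in these norms to grow with the ambient dimension. We show that it need not, and we determine the cost.

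1. **Exact search in every norm (Theorem 3.4).** For i.i.d. data from a non-atomic doubling measure of dimension $d_0$ and a query in its support, leaves of size $(2^{d_0}/\delta)^{O(d_0)}$ give failure probability at most $\delta$. The splitting rule uses only the data and does not need to know $d_0$.

2. **Depth equal to the entropy, up to an additive term (Theorem 3.6).** Suppose a set of doubling dimension $d_0$ can be covered by $N$ sets of diameter $\varepsilon$. Then a hyperplane tree of depth $\log_2N+O(d_0^2)$ cuts it into pieces of diameter at most $\varepsilon$. The quadratic term is paid once, however small $\varepsilon$ is.

3. **Lower bounds governed by the distance to $\ell_1$ (Theorem 4.5, Corollary 4.6).** Both quadratic terms are necessary in $\ell_p$ for fixed $p>2$ and in the nuclear norm, in dimension $2^{\Theta(d_0)}$. If a norm on $\mathbb R^d$ has large $\ell_1$-distortion $\kappa$ and $4\log_2d\le d_0\le\kappa^{1/1000}$, the best leaf size is $\kappa^{\Theta(d_0)}$. In that range, embedding into $\ell_1$ and using the tree of [16] is optimal up to the constant in the exponent. The statements on leaf size concern hyperplane trees of logarithmic depth and linear size.

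The closest earlier results on cell diameter are Euclidean. Dasgupta and Freund [6] halve the diameter in $O(d_0\log d_0)$ levels. Dhesi and Kar [8] reduce it by a factor $s$ in $O(d_0\log s\,\log(sd_0))$ levels. Our second result gives $d_0\log_2s+O(d_0^2)$ levels in every norm, with a different tree that depends on $s$.

Metric data structures [4, 5, 10] apply in every norm, but their query bounds contain the product $2^{O(d_0)}\log n$. Our query uses at most $3\log_2n$ inner products and then a scan whose length is independent of $n$, although its dependence on $d_0$ is worse. The data-dependent partitions of [2] handle arbitrary data in general norms, with an approximation factor that grows with the ambient dimension. The problem of learning a good hyperplane tree, assuming that one exists, is studied in [11].

Our directions are random combinations of norming functionals, taken over nets at all scales. A similar device underlies the embedding theorems of Hunt and Kaloshin [9] and Robinson [15]. Here we localize it around random data points, so that it yields a single balanced split with a dimension-free margin. The random fractile and the level-by-level analysis are from [7], and counting far pairs of small balls is from [6].

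Section 2 describes the tree, Section 3 analyzes it, Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Random projection trees using norming vectors

Throughout, $X=(\mathbb R^d,\|\cdot\|)$ is an arbitrary normed space with dual norm $\|\cdot\|_*$. Balls are closed and $\log$ has base 2. The letter $C$ denotes absolute constants, which may change between statements.

### 2.1 Norming vectors and intrinsic dimension

A *norming vector* for $z\ne0$ is a vector $u$ with $\|u\|_*=1$ and $u^\top z=\|z\|$. One always exists. In $\ell_1$, for example, the sign vector of $z$ is norming.

A set $K$ has *doubling dimension* at most $k$, where $k\ge1$, if its intersection with any ball can be covered by $2^k$ balls of half the radius. This property passes to subsets. A set is *$r$-separated* if all its pairwise distances exceed $r$. Iterating the definition gives, for $R\ge r$ and any $r$-separated $P\subseteq K$,

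$$|P\cap B(x,R)|\le(4R/r)^k. \tag{1}$$

A probability measure $\mu$ is a *doubling measure of dimension* $d_0\ge1$ if $\mu(B(x,2r))\le2^{d_0}\mu(B(x,r))$ for all $x$ in its support and all $r>0$. Its support has doubling dimension at most $4d_0$. To see this, take an $(R/2)$-separated subset of the support inside a ball of radius $R$. The balls of radius $R/4$ around its points are disjoint, and each of them, enlarged 16 times, contains all the others. So there are at most $2^{4d_0}$ points, and a maximal such subset gives the cover.

A *scale* of a point $a$ in a finite set $S$ is a number $t=2^i$, $i\in\mathbb Z$, such that $t/2<\|y-a\|\le t$ for some $y\in S$.

### 2.2 Random projection trees

A *hyperplane tree* is a finite binary tree whose internal nodes test conditions of the form $U^\top x\le v$. Algorithm 1 is the RP tree of [7, 16], and Algorithm 2 is the new choice of direction.

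**Algorithm 1** Partition tree

```
function MakeTree(S, n0)
1: if |S| ≤ n0 then return a leaf storing S
2: U = ChooseDirection(S)
3: pick an integer l uniformly from [|S|/4, 3|S|/4]
4: let v be the l-th smallest value of Uᵀx over x in S
5: return the test (Uᵀx ≤ v) with subtrees
     MakeTree({x in S : Uᵀx ≤ v}, n0), MakeTree({x in S : Uᵀx > v}, n0)
```

**Algorithm 2** Direction for an arbitrary norm

```
function ChooseDirection(S)
1: list S in uniformly random order a_1, a_2, ...; set U = 0
2: for each i and each j such that a_i has a j-th smallest scale t in S do
3:     let N be a maximal (t/32)-separated subset of S ∩ B(a_i, t)
4:     for each pair {p, p'} of distinct points of N do
5:         let u be a norming vector for p − p'
6:         draw a fresh ξ uniformly from [−1, 1]; set U = U + ξ u / (i j)²
7: return U
```

Given routines for the norm and for norming vectors, the construction takes polynomial time. On $n$ points the tree has at most $n$ leaves and depth at most $\log_{4/3}n\le3\log n$. A query is answered by the closest point stored in its leaf.

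## 3 Analysis of randomized partition trees using norming vectors

In Sections 3.1 and 3.2, $S$ is a set of $n\ge2$ points with doubling dimension at most $k$, and $U$ is the output of Algorithm 2. By (1), each set $N$ in line 3 has at most $2^{7k}$ points. Since $\sum_{i,j}(ij)^{-2}<3$, we always have

$$\|U\|_*\le W:=2^{15k}. \tag{2}$$

Thus the projection stretches no vector of $X$ by more than $W$. It remains to show that it rarely collapses differences of data points.

### 3.1 How far apart does the projection keep two data points?

**Proposition 3.1.** *Let $x,y\in S$ be distinct, $D=\|x-y\|$ and $b=|S\cap B(x,D)|$. Suppose every point of $S\cap B(x,D)$ has at most $J$ scales below $4D$. Then for $h>0$,*
$$\Pr\big(|U^\top(x-y)|\le h\big)\le(n/b)^{1/2}\,(2hJ^2/D)^{1/4}.$$

*Proof.* Condition on the order, and let $a_i$ be its first point in $B(x,D)$. The number $\max(\|x-a_i\|,\|y-a_i\|)$ lies in $[D/2,2D]$. Rounding it up to a power of two gives a scale $t<4D$ of $a_i$, of index at most $J$, with $x,y\in B(a_i,t)$.

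The corresponding set $N$ contains points $p,p'$ within $t/32<D/8$ of $x,y$ respectively. They are distinct, and their norming vector satisfies
$$|u^\top(x-y)|\ge\|p-p'\|-D/4\ge D/2.$$
So one of the variables $\xi$ enters $U^\top(x-y)$ with a coefficient of absolute value at least $D/(2i^2J^2)$. Given all the other variables, the probability in question is at most
$$\min(1,\,2hi^2J^2/D)\le i^{1/2}(2hJ^2/D)^{1/4}.$$
Finally, $\mathbb E\,i=(n+1)/(b+1)\le n/b$, and Jensen's inequality completes the proof. □

Letting $h\to0$ shows that the projected data points are almost surely distinct. Each child in Algorithm 1 therefore receives at most three quarters of its parent's points.

### 3.2 Estimating the fraction of points that land near a given point

Let $r>0$ and $G\ge1$. Call $x\in S$ *$(r,G)$-regular in $S$* if the following hold for every $D\ge r$:

- (R1) $|S\cap B(x,D)|\le(GD/r)^k$.
- (R2) Every point of $S\cap B(x,D)$ has at most $G(D/r)^{1/4}$ scales below $4D$.

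A point that is regular in $S$ remains regular in every subset that contains it.

**Lemma 3.2.** *If $x$ is $(r,G)$-regular in $S$, the expected fraction of $y\in S$ with $|U^\top(x-y)|\le2Wr$ is at most $2^{6k}G\,n^{-1/(8k)}$.*

*Proof.* Let $D=\|x-y\|$ and $b=|S\cap B(x,D)|$. For $D\ge r$, Proposition 3.1 and (R2) give
$$\Pr\big(|U^\top(x-y)|\le2Wr\big)\le(n/b)^{1/2}(4W)^{1/4}G^{1/2}(r/D)^{1/8}. \tag{3}$$
By (R1), $r/D\le Gb^{-1/k}$. So the probability is at most $(4W)^{1/4}G\,n^{1/2}b^{-1/2-1/(8k)}$. This bound also holds for $D<r$, because then $b\le G^k$ and the bound is at least 1.

The $l$-th closest point to $x$ has $b\ge l$, and
$$\sum_{l\le n}l^{-1/2-1/(8k)}\le\tfrac83\,n^{1/2-1/(8k)}.$$
The claim follows because $\frac83(4W)^{1/4}\le2^{6k}$. □

### 3.3 Regularity and its effect on nearest neighbor search

Write $x_{(1)}$ for a nearest neighbor of the query $q$. For data from a doubling measure of dimension $d_0$ we take $k=4d_0$.

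**Lemma 3.3.** *Let $\mu$ be a non-atomic doubling measure of dimension $d_0$, let $q$ lie in its support, and let $0<\delta\le1/2$. Let $S$ consist of $n>1/\delta$ i.i.d. points from $\mu$. There is an $r>0$ such that, with probability at least $1-3\delta$, we have $\|q-x_{(1)}\|\le r$,*
$$|S\cap B(x_{(1)},D)|\le\delta^{-2}(8D/r)^{2d_0}\quad\text{for all }D\ge r, \tag{4}$$
*and $x_{(1)}$ is $(r,G)$-regular in $S$ with $G=(2^{d_0}/\delta)^C$.*

*Proof.* Put $V(\rho)=n\mu(B(q,\rho))$, and let $r$ be the least radius with $V(r)\ge1/\delta$. It is positive because $\mu$ has no atoms. Since $V(r/2)<1/\delta$, we have $V(2^lr)\le2^{(l+1)d_0}/\delta$ for integers $l\ge0$. Consider three events.

- (E1) $B(q,r)$ contains a data point.
- (E2) $|S\cap B(q,2^lr)|\le2^{l+1}V(2^lr)/\delta$ for all integers $l\ge0$.
- (E3) $n\mu(B(x_i,\|x_i-x_j\|))>\delta/(1+V(\|q-x_i\|))^2$ for all $i\ne j$.

The first fails with probability at most $e^{-1/\delta}\le\delta$. The second fails with probability at most $\delta$, by Markov's inequality.

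For the third, note that $\Pr(\mu(B(z,\|z-x\|))\le s)\le s$ for any fixed $z$ and $x\sim\mu$. Apply this first with $z=x_i$ and then with $z=q$. It shows that (E3) fails with probability at most
$$n\delta\,\mathbb E\big(1+V(\|q-x_1\|)\big)^{-2}\le n\delta\int_0^1(1+ns)^{-2}ds\le\delta.$$

Assume all three events hold, and let $D\ge r$. Choose $l$ with $2D\le2^lr<4D$. Then $B(x_{(1)},D)\subseteq B(q,2^lr)$, so (E2) gives (4). This implies (R1) whenever $G\ge8/\delta$.

For (R2), let $a\in S\cap B(x_{(1)},D)$ have scales $t_1<\dots<t_J<4D$. If a scale $t$ is witnessed by the data point $y$, then
$$B(y,t/4)\subseteq B(a,2t)\setminus B(a,t/4)\qquad\text{and}\qquad B(a,t/4)\subseteq B(y,2t).$$
Doubling three times at $y$ gives $\mu(B(a,2t))\ge(1+2^{-3d_0})\,\mu(B(a,t/4))$. Apply this at $t_3,t_6,\dots$, using $t_3/4\ge t_1$ and $t_{j+3}/4\ge2t_j$. We obtain
$$\mu(B(a,8D))\ge(1+2^{-3d_0})^{\lfloor J/3\rfloor}\,\mu(B(a,t_1)).$$

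Let $V_0=V(10D)$, so that $V_0\le(40D/r)^{d_0}/\delta$. As $\|q-a\|\le2D$, the left side is at most $V_0/n$. By (E3), $n\mu(B(a,t_1))\ge\delta/(1+V_0)^2$. Hence
$$J\le3+3\cdot2^{3d_0}\log\frac{(1+V_0)^3}{\delta}\le(2^{d_0}/\delta)^C(D/r)^{1/4}.\qquad\square$$

**Theorem 3.4.** *Let $\mu$ be a non-atomic doubling measure of dimension $d_0$ on $\mathbb R^d$, with respect to any norm. Let $q$ lie in its support, and let $0<\delta\le1/2$. Build a tree by Algorithms 1 and 2 on $n$ i.i.d. points from $\mu$, with*
$$n_0\ge(2^{d_0}/\delta)^{Cd_0}.$$
*With probability at least $1-\delta$ over the data and the tree, it returns an exact nearest neighbor of $q$.*

*Proof.* We bound the failure probability by $4\delta$. Rescaling $\delta$ then changes only $C$. If $n\le n_0$ there is nothing to prove. Otherwise, fix data satisfying the conclusions of Lemma 3.3, and follow the path of $x=x_{(1)}$ down the tree.

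Condition on the construction down to an internal node of this path, and let it hold $n'>n_0$ points. Its threshold is $v=U^\top y$, where the pivot $y$ is uniform among at least $n'/3$ of these points. If the test separates $q$ from $x$, then $v$ lies between their projections. By (2),
$$|U^\top(y-x)|\le|U^\top(q-x)|\le Wr.$$
Since $x$ is regular in this cell, Lemma 3.2 bounds the probability of separation by $3\cdot2^{24d_0}G\,(n')^{-1/(32d_0)}$.

Along every path the sizes $n'$ exceed $n_0$ and shrink by a factor of $3/4$ or better. These bounds therefore sum to $O(d_0)\,2^{24d_0}G\,n_0^{-1/(32d_0)}$, which is at most $\delta$ for $C$ large. □

For norms close to $\ell_1$, the Cauchy directions of [16] allow smaller leaves. We record this for comparison with the lower bound. The three-point estimate in [16] is derived numerically, so we include a direct proof.

**Proposition 3.5.** *Suppose a matrix $A$ satisfies $\|x\|\le\|Ax\|_1\le\kappa\|x\|$ for all $x$. In Algorithm 1, take $U=A^\top c$, where $c$ has i.i.d. standard Cauchy entries. Then Theorem 3.4 holds for $n_0\ge(\kappa d_0/\delta)^{Cd_0}$.*

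*Proof.* The variable $U^\top z$ is Cauchy with scale $\|Az\|_1$. Let $x=x_{(1)}$, $D=\|y-x\|>0$ and $h=\sqrt{\kappa rD}$. Comparing both projections with $h$ gives
$$\Pr\big(|U^\top(y-x)|\le|U^\top(q-x)|\big)\le h/D+\kappa r/h=2\sqrt{\kappa r/D}.$$
By (4), the $l$-th closest point to $x$ in any cell has $\min(1,r/D)\le8(\delta^2l)^{-1/(2d_0)}$. So a node with $n'$ points separates $q$ from $x$ with probability $O\big(\sqrt\kappa\,(\delta^2n')^{-1/(4d_0)}\big)$. Sum along the path as before. □

### 3.4 The effect on cell diameter

Let $N(K,\varepsilon)$ be the least number of sets of diameter at most $\varepsilon$ that cover $K$. Any binary tree that cuts $K$ into such sets has depth at least $\log N(K,\varepsilon)$, whatever tests it uses.

**Theorem 3.6.** *Let $K$ be a nonempty bounded subset of $\mathbb R^d$ with doubling dimension at most $d_0$ in some norm. For every $\varepsilon>0$ there is a hyperplane tree of depth at most*
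$$\log N(K,\varepsilon)+Cd_0^2$$
*each of whose leaves meets $K$ in a set of diameter at most $\varepsilon$.*

*Proof.* Take $k=d_0$ and $r=2^{-C_1k}\varepsilon$, where $C_1$ is a large constant. Let $P$ be a maximal $r$-separated subset of $K$. By (1), $\log|P|\le\log N(K,\varepsilon)+O(k^2)$.

Every point of every subset of $P$ is $(r,6)$-regular in that subset. Condition (R1) follows from (1). For (R2), all scales exceed $r$, so at most $3+\log(D/r)\le6(D/r)^{1/4}$ of them lie below $4D$.

Each node will carry a list $S\subseteq P$, starting with $P$ at the root. Its test $(U,v)$ will satisfy $\|U\|_*\le W$, and its children receive the lists
$$\{p\in S:U^\top p\le v+Wr\}\qquad\text{and}\qquad\{p\in S:U^\top p\ge v-Wr\}.$$
By induction, if $x\in K$ reaches a node, then its list contains every point of $P$ within distance $r$ of $x$.

Put $\varphi(n)=6\cdot2^{6k}n^{-1/(8k)}$, and define $n_1=2^{O(k^2)}$ by $\varphi(n_1)=1/16$.

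*Long lists.* Suppose $|S|=n>n_1$. Average Lemma 3.2 over $x\in S$. Some $U$ then has at most $\varphi(n)n^2$ ordered pairs, including diagonal ones, whose projections are within $2Wr$ of each other.

Let $v$ be a median of the projections. The points that project within $Wr$ of $v$ form such pairs with one another, so there are at most $\sqrt{\varphi(n)}\,n$ of them. Each child list therefore has size at most
$$\tfrac n2\big(1+2\sqrt{\varphi(n)}\big)\le\tfrac34n.$$
Since the sizes decrease geometrically, the terms $\sqrt{\varphi(n)}$ sum to $O(k)$ along any path. The product of the factors $1+2\sqrt{\varphi(n)}$ is thus $2^{O(k)}$. This phase ends within $\log|P|+O(k)$ levels.

*Short lists.* Suppose $|S|=n\le n_1$. Call an ordered pair in $S$ *far* if its distance exceeds $\varepsilon/2$. If there is no far pair, make the node a leaf. It meets $K$ in a set of diameter at most $\varepsilon/2+2r\le\varepsilon$.

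Otherwise, the far partners of a point $x$ are the points of $S$ farthest from it. At least half of these partners $y$ therefore satisfy $|S\cap B(x,\|x-y\|)|\ge n/2$. For such a pair, the bound in (3) is at most $\sqrt{12}\,(4W)^{1/4}(2r/\varepsilon)^{1/8}$, which is at most $1/2$ for $C_1$ large. So some $U$ gives a projected gap greater than $2Wr$ to at least a quarter of the far pairs.

Let $v$ be a median of the projected midpoints of those pairs. A pair with midpoint at least $v$ loses an endpoint in the left child. A pair with midpoint at most $v$ loses an endpoint in the right child. Each child thus keeps at most $7/8$ of the far pairs, and this phase ends within $O(\log n_1)=O(k^2)$ levels. □

## 4 Lower bounds using the 1-stable distribution

Let $E\subseteq X$ be a subspace of dimension $m$. Its *$\ell_1$-distortion* $\kappa=\kappa(E)$ is the infimum of all $\lambda$ for which some linear map $A$ satisfies $\|x\|\le\|Ax\|_1\le\lambda\|x\|$ on $E$. Hyperplane trees on $X$ restrict to $E$, so we work inside $E$ and write $a(x)$ for linear functionals.

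We use two classical facts. First, by John's theorem, $E$ carries a Euclidean norm with $\|x\|\le\|x\|_2\le\sqrt m\|x\|$. In particular $\kappa\le\sqrt m$. Second, every finite-dimensional normed space has an Auerbach basis, that is, a basis of unit vectors whose coordinate functionals have norm one.

Throughout this section $\gamma=1/1000$, $\kappa$ exceeds a sufficiently large absolute constant, and $d_0$ is an integer with $4\log m\le d_0\le\kappa^\gamma$. Put
$$M=2^{d_0},\qquad H=\lfloor(\log\kappa)/325\rfloor,\qquad L=12H,\qquad T=2^{13H}.$$
Then
$$T^{25}\le\kappa\le\sqrt m\le M^{1/8},\qquad T\ge\kappa^{1/30},\qquad d_0,\,L\le\sqrt T. \tag{5}$$

The argument has three steps. Large distortion produces many well-separated vectors that linear functionals barely see. Cauchy noise hides these vectors from every shallow tree. Finally, the noise is replaced by $L$ finite sets placed at different scales, which keeps the intrinsic dimension small.

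### 4.1 Which vectors are hard to see by projection?

We use the following case of a theorem of Lindenstrauss and Pełczyński [13, Theorem 7.3]. Let $\lambda\ge1$. Suppose that $\sum\|u_i\|\le\lambda\sum\|v_j\|$ whenever two finite families in $E$ satisfy $\sum|a(u_i)|\le\sum|a(v_j)|$ for all $a$. Then $E$ embeds into $L_1$ with distortion at most $\lambda$, and so $\kappa(E)\le\lambda$.

The hypothesis must fail for $\lambda=\kappa/2$. Normalize the vectors of the two offending families and weight them by their lengths. This gives finitely supported distributions $\pi,\nu_0$ on unit vectors with $\mathbb E_\pi|a(s)|\le(2/\kappa)\,\mathbb E_{\nu_0}|a(y)|$ for all $a$.

Let $\nu$ be the average of $\nu_0$ and the uniform distribution on an Auerbach basis of $E$. Write $y_j$ for its atoms and $\nu_j$ for their masses. Define a norm on functionals by
$$|a|=\sum_j\nu_j|a(y_j)|,\qquad\text{so that}\qquad\frac{\|a\|_*}{2m}\le|a|\le\|a\|_*.$$
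Call a random vector $s$ *$\eta$-faint* if $\mathbb E|a(s)|\le\eta|a|$ for all $a$. A sample from $\pi$ is $(4/\kappa)$-faint.

**Lemma 4.1.** *There are $s_1,\dots,s_M$ in the unit ball of $E$, at pairwise distances greater than $1/4$, such that a uniformly chosen $s_w$ is $\eta$-faint with $\eta=160T^2/\kappa$.*

*Proof.* Let $k=3d_0$. For a subspace $F$ of dimension less than $k$, extend the coordinate functionals $a_i$ of an Auerbach basis of $F$ to norm-one functionals on $E$. If a unit vector $v$ is within $1/(2k)$ of some $f\in F$, then
$$\sum_i|a_i(v)|\ge\|f\|-\frac{k-1}{2k}\ge\frac12.$$
For $v\sim\pi$ this has probability at most $8k/\kappa$, by Markov's inequality.

Draw $v_1,\dots,v_k$ independently from $\pi$. With probability at least $1-8k^2/\kappa\ge1/2$, each is at distance more than $1/(2k)$ from the span of the others. Condition on this event, and draw $s$ uniformly from the unit ball of their span.

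The coefficients of $s$ in the basis $v_i$ are at most $2k$ in absolute value, so $s$ is $(16k^2/\kappa)$-faint. Any ball of radius $1/4$ meets the span in a set of diameter at most $1/2$, so it contains $s$ with probability at most $2^{-k}$.

Let $s_1,\dots,s_M$ be independent copies of $s$. They are $(1/4)$-separated except with probability at most $M^22^{-k}=1/M$. Symmetrization and the contraction inequality [12], followed by John's theorem, give
$$\mathbb E\sup_{\|a\|_*\le1}\Big(\frac1M\sum_w|a(s_w)|-\mathbb E|a(s)|\Big)\le\frac2M\,\mathbb E\Big\|\sum_w\epsilon_ws_w\Big\|\le2\sqrt{m/M},$$
where the $\epsilon_w$ are random signs. Some separated outcome therefore has supremum at most $4\sqrt{m/M}$. For this outcome, a uniform $s_w$ is faint with constant
$$16k^2/\kappa+8m^{3/2}M^{-1/2}\le(144d_0^2+8)/\kappa\le\eta.\qquad\square$$

### 4.2 Cauchy noise hides faint vectors

Let $Y=\sum_j\nu_jc_jy_j$, where the $c_j$ are independent standard Cauchy variables. By 1-stability, $a(Y)$ is Cauchy with scale $|a|$. The next lemma is similar in spirit to the limits on adaptive sensing under Gaussian noise in [3].

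**Lemma 4.2.** *(a) $\Pr(\|Y\|>T^2)\le1/T$.*

*(b) Fix a hyperplane tree of depth at most $T$. For $s\in E$, let $\Delta(s)$ be the total variation distance between the distributions of the leaves reached by $Y+s$ and by $Y$. If $s$ is $\eta'$-faint, then $\mathbb E\,\Delta(s)\le24T^3\eta'+2^{1-T}$.*

*Proof.* (a) The density of $\nu_jc_j$ at $x$ is at most $\nu_j/(\pi x^2)$. Split the terms of $Y$ according to $|\nu_jc_j|$.

- A term larger than $T^2$ occurs with probability at most $T^{-2}$.
- The terms of size in $(1/m,T^2]$ have expected total norm at most $\ln(mT^2)$.
- The remaining terms are independent and symmetric. Their sum has expected squared Euclidean norm at most $m\sum_j\nu_j/m=1$.

Hence $\Pr(\|Y\|>T^2)\le(2+\ln(mT^2))/T^2\le1/T$.

(b) Write $c_j=g_j/|g'_j|$ with independent standard normal variables. Given $g'$, the vector $Y$ is centered Gaussian. Let $\sigma(a)$ be the conditional standard deviation of $a(Y)$, which is a seminorm in $a$. For $\lambda\ge0$,
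$$\mathbb E\,e^{-\lambda^2\sigma(a)^2/2}=\mathbb E\,e^{i\lambda a(Y)}=e^{-\lambda|a|}.$$
By uniqueness of Laplace transforms, $\sigma(a)$ has the law of $|a|/|g'_1|$. So for $|a|=1$ and $R>0$,
$$\Pr(\sigma(a)>R)\le1/R,\qquad\Pr(\sigma(a)\le1/R)\le e^{-R^2/2}.$$

Fix a leaf $Q$. Let $F$ be the span of the functionals on its path, so that $\dim F\le T$. Let $a_i$ be an Auerbach basis of $(F,|\cdot|)$.

Except with probability $T8^{-T}$, all $\sigma(a_i)$ are at most $8^T$, and hence $\sigma(a)\le16^T|a|$ on $F$. The unit sphere of $F$ has a $64^{-T}$-net of size at most $(3\cdot64^T)^T\le e^{6T^2}$. Except with probability $e^{-2T^2}$, we have $\sigma>1/(4T)$ on this net. Thus, except with probability $4^{-T}$,
$$\sigma(a)\ge\Big(\frac1{4T}-4^{-T}\Big)|a|\ge\frac{|a|}{8T}\qquad\text{for all }a\in F. \tag{6}$$

Put $b_Q(s)=\sum_i|a_i(s)|$, so that $\mathbb E\,b_Q(s)\le T\eta'$. Fix $s$, and condition on a $g'$ satisfying (6). Membership in $Q$ depends only on the values of the functionals in $F$. The likelihood ratio of these values under $Y+s$ and under $Y$ is $e^{\zeta g_0-\zeta^2/2}$, where $g_0$ is a standard normal function of $Y$ and
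$$\zeta=\sup_{a\in F\setminus\{0\}}\frac{|a(s)|}{\sigma(a)}\le8T\,b_Q(s).$$
When $g_0\ge-2T$, this ratio is at least $1-3T\zeta$. Also $\Pr(g_0<-2T)\le4^{-T}$. Removing the conditioning gives
$$\Pr(Y\in Q)-\Pr(Y+s\in Q)\le24T^2\,b_Q(s)\Pr(Y\in Q)+2\cdot4^{-T}.$$
Sum the positive parts over the at most $2^T$ leaves, and average over $s$. □

### 4.3 Replacing the noise by a doubling measure

Let $Z=Y/T^2$ if $\|Y\|\le T^2$, and $Z=0$ otherwise. Let $\beta$ be the law of $s_w+Z/16$, with $w$ uniform and independent of $Z$. We approximate $\beta$ by $L$ independent finite samples and show that their errors multiply.

**Lemma 4.3.** *There are vectors $z_{l,w}$ in the unit ball of $E$, for $l\le L$ and $w\le M$, with the following property. Let $\alpha_l$ be uniform on $\{s_w+z_{l,w}/16:w\le M\}$. For every intersection $Q\subseteq E^L$ of at most $T$ open or closed halfspaces,*
$$\Big|\Big(\bigotimes_{l=1}^L(\alpha_l-\beta)\Big)(Q)\Big|\le M^{-L/4}.$$

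*Proof.* Take the $z_{l,w}$ to be independent copies of $Z$, so that $\mathbb E\,\alpha_l=\beta$. Let $\alpha'_l$ be built from further independent copies $z'_{l,w}$. By Jensen's inequality, the expected supremum over $Q$ does not decrease when each $\beta$ is replaced by $\alpha'_l$.

Swapping $z_{l,w}$ with $z'_{l,w}$ according to random signs $\epsilon_{l,w}$ preserves the joint law. It turns $\big(\bigotimes_l(\alpha_l-\alpha'_l)\big)(Q)$ into
$$f_Q=M^{-L}\sum_{w_1,\dots,w_L}\epsilon_{1,w_1}\cdots\epsilon_{L,w_L}\,c_Q(w_1,\dots,w_L),\qquad|c_Q|\le2^L.$$

Condition on the vectors. Then $f_Q$ is a polynomial of degree $L$ in the signs, with $L_2$ norm at most $2^LM^{-L/2}$. By Bonami's inequality (see [12]), for $p\ge2$ its $L_p$ norm is at most $p^{L/2}$ times that.

The polynomial depends only on the trace of $Q$ on a grid of at most $(2M)^L$ points. Halfspaces in $E^L$ have VC dimension $mL+1$. By Sauer's lemma and (5), the number of traces is at most
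$$\big((2M)^L+1\big)^{(mL+1)T}\le e^{4mT^4}\le e^p,\qquad\text{where }p=M^{1/3}.$$
Bounding the maximum by the $p$-th root of the sum of $p$-th powers,
$$\mathbb E\max_Q|f_Q|\le e\,p^{L/2}\,2^LM^{-L/2}=e\,2^LM^{-L/3}\le M^{-L/4}.$$
Some outcome therefore has the required property. □

Fix these vectors and put $\theta=2^{-8}$. Let $\mu$ be the law of
$$x=\sum_{j\ge0}\theta^jv_j,$$
where the *digits* $v_j$ are independent. For even $j$, $v_j$ is uniform on $\{s_1,\dots,s_M\}$. For odd $j$, the laws of $v_j$ run cyclically through $\alpha_1,\dots,\alpha_L$.

Each digit takes $M$ values, of norm at most 2 and at pairwise distances greater than $1/8$. If the digits of $x$ and $x'$ first differ at position $j$, it follows that
$$\theta^j/16\le\|x-x'\|\le5\theta^j. \tag{7}$$
In particular $\mu$ is non-atomic, with compact support $K$.

The measure $\mu$ is doubling of dimension $d_0$. Given $x\in K$ and $r>0$, let $j\ge0$ be least with $5\theta^j\le r$. By (7), $\mu(B(x,r))\ge M^{-j}$. If $j\ge2$, then $2r<10\theta^{j-1}<\theta^{j-2}/16$, so $\mu(B(x,2r))\le M^{1-j}$. The last bound is trivial for $j\le1$.

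For $h\ge0$ and $1\le H'\le H$, define the *$(h,H')$-label* of $x$. It consists of the first $h$ digits of $x$, together with the $H'$ even-position digits among positions $h,\dots,h+2H'-1$.

**Lemma 4.4.** *Suppose a hyperplane tree has depth at most $T$ and $\Lambda$ leaves, and each leaf lists at most $n_0$ labels. The probability that $x\sim\mu$ reaches a leaf listing its $(h,H')$-label is at most*
$$2^L\big(n_0M^{-H'}+3/T\big)+\Lambda\,n_0\,M^{-h-H'-L/4}.$$

*Proof.* Let $\omega$ denote the last $H'$ digits of the label. Consider the $L$ odd-position digits among positions $h+2H',\dots,h+2H'+2L-1$. After reordering, their joint law is $\bigotimes_l\alpha_l$. For $A\subseteq\{1,\dots,L\}$, let $\rho_A$ be this product with $\alpha_l$ replaced by $\beta$ for all $l\in A$. Expanding the product gives
$$\bigotimes_l\alpha_l=\bigotimes_l(\alpha_l-\beta)-\sum_{A\ne\emptyset}(-1)^{|A|}\rho_A.$$
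We bound the contribution of each term to the success probability.

For the first term, fix all the other digits. This fixes the label. The success event is a disjoint union of sets of the kind in Lemma 4.3, one for each leaf listing this label. The label is uniform among $M^{h+H'}$ values, so the average number of such leaves is at most $\Lambda n_0M^{-h-H'}$. This gives the last term of the bound.

Now let $A\ne\emptyset$ and choose $l\in A$. Under $\rho_A$, the corresponding digit is $s_w+Z/16$, at some position $j_l<h+26H$. By Lemma 4.2(a), replacing $Z$ by $Y/T^2$ changes probabilities by at most $1/T$.

Fix all randomness except $Y$ and $\omega$. Then
$$x=x_0+\tau(Y+s),\qquad\tau=\frac{\theta^{j_l}}{16T^2},\qquad s=\tau^{-1}\sum_j\theta^jv_j,$$
where $x_0$ is fixed and the sum runs over the positions of $\omega$. By Lemma 4.1 and (5), $s$ is $\eta'$-faint with
$$\eta'=32T^2\theta^{-26H}\eta=32T^{18}\eta\le5120\,T^{-5}.$$

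Apply Lemma 4.2(b) to the tree composed with the map $y\mapsto x_0+\tau y$. Deleting $s$ changes the success probability by at most $24T^3\eta'+2^{1-T}\le2/T$. After the deletion, the leaf is independent of $\omega$, and it lists the correct label with probability at most $n_0M^{-H'}$. Summing over the fewer than $2^L$ sets $A$ completes the proof. □

### 4.4 The effect on leaf size and depth

**Theorem 4.5.** *Let $\gamma=1/1000$. Suppose $X$ has an $m$-dimensional subspace whose $\ell_1$-distortion $\kappa$ exceeds a sufficiently large absolute constant. For every integer $d_0$ with $4\log m\le d_0\le\kappa^\gamma$, there is a non-atomic doubling measure $\mu$ of dimension $d_0$, with compact support $K$, for which the following hold.*

*(a) Draw $n\ge\kappa^{d_0}$ data points i.i.d. from $\mu$. From the data and $\mu$, build any hyperplane tree of depth at most $\kappa^{1/30}$ with at most $n\kappa^{\gamma d_0}$ leaves. Let each leaf store any set of at most $\kappa^{\gamma d_0}$ data points. An independent query $q\sim\mu$ reaches a leaf storing a nearest neighbor with probability at most $\kappa^{-\gamma}$.*

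*(b) Let $\varepsilon=\operatorname{diam}(K)/100$. Then $\log N(K,\varepsilon)\le2d_0$, but every hyperplane tree that cuts $K$ into sets of diameter at most $\varepsilon$ has depth at least $\gamma d_0\log\kappa$.*

*Proof.* (a) Since $n\ge\kappa^{d_0}\ge M^{2H+1}$, there is an $h\ge0$ with $M^{h+2H+1}\le n<M^{h+2H+2}$. Except with probability $e^{-M}$, some data point shares its first $h+2H$ digits with $q$. By (7), every nearest neighbor then does too, and so it has the same $(h,H)$-label as $q$.

Condition on the data and the tree, and replace the stored points by their labels. As $\kappa^{\gamma d_0}\le M^{H/2}$, Lemma 4.4 bounds the overall success probability by
$$e^{-M}+2^{12H}\big(M^{-H/2}+3\cdot2^{-13H}\big)+M^{2-H}\le5\cdot2^{-H}\le\kappa^{-\gamma}.$$

(b) By (7), $1/16\le\operatorname{diam}(K)\le5$, so $5\theta^2\le\varepsilon<1/16$. Grouping points by their first two digits gives $N(K,\varepsilon)\le M^2$.

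On the other hand, each leaf of the tree determines the digit $v_0$. If the depth is at most $T$, Lemma 4.4 with $h=0$ and $H'=n_0=1$ gives $1\le1/2+\Lambda M^{-1-3H}$, so $\Lambda\ge M^{3H}$. In every case the depth is at least $\min(T,3Hd_0)=3Hd_0\ge\gamma d_0\log\kappa$. □

Part (a) allows a point to be stored in many leaves. By a union bound, a forest of fewer than $\kappa^\gamma/2$ such trees also succeeds with probability less than $1/2$.

To state the matching bounds, let $n^*(X,d_0)$ be the least leaf size with the following property. For every $n$ and every non-atomic doubling measure $\mu$ of dimension $d_0$ on $X$, one can build from $n$ i.i.d. points a hyperplane tree, of depth at most $3\log n$ and with at most $n$ leaves, that finds a nearest neighbor of $q\sim\mu$ with probability at least $1/2$.

**Corollary 4.6.** *(a) For every norm, $n^*(X,d_0)\le2^{O(d_0^2)}$. Let $X$ be $\ell_p^d$ for a fixed $2<p\le\infty$, or a $d$-dimensional space of square matrices with the nuclear norm. If $d_0$ is a sufficiently large integer and $d\ge2^{d_0/4}$, then*
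$$n^*(X,d_0)=2^{\Theta(d_0^2)}.$$
*In these spaces the additive term in Theorem 3.6 also has the optimal order. The lower-bound constants depend on $p$.*

*(b) For any norm on $\mathbb R^d$ with sufficiently large $\ell_1$-distortion $\kappa$, and any integer $d_0$ with $4\log d\le d_0\le\kappa^{1/1000}$,*
$$n^*(X,d_0)=\kappa^{\Theta(d_0)}.$$

*Proof.* The upper bounds are Theorem 3.4 and Proposition 3.5. For the lower bounds on $n^*$, apply Theorem 4.5(a) with $n=\lceil\kappa^{d_0}\rceil$, for which $3\log n\le\kappa^{1/30}$. Taking $E=X$ proves (b).

For (a), it suffices to find a subspace of dimension $m\le2^{d_0/4}$ with $\ell_1$-distortion $2^{\Omega(d_0)}$. Suppose $\|x\|_p\le\|Ax\|_1\le\lambda\|x\|_p$ on $\mathbb R^m$. For a random sign vector $\epsilon$, Khintchine's inequality gives $\mathbb E|a^\top\epsilon|\ge\|a\|_1/\sqrt{2m}$ for each row $a$ of $A$. Summing over the rows,
$$\lambda m^{1/p}\ge\mathbb E\|A\epsilon\|_1\ge\frac1{\sqrt{2m}}\sum_i\|Ae_i\|_1\ge\sqrt{m/2}.$$
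So $\kappa(\ell_p^m)\ge m^{1/2-1/p}/\sqrt2$. The nuclear norm on $k\times k$ matrices has $\ell_1$-distortion $\Omega(\sqrt k)$, by a theorem of Pisier [14] (see [1, Section 1.3]). In both cases we take the largest such subspace of dimension at most $2^{d_0/4}$.

The claim about Theorem 3.6 follows from Theorem 4.5(b), since $K$ has doubling dimension at most $4d_0$. □

## 5 Conclusion

Hyperplane trees adapt to doubling data in every norm, provided that their directions are chosen from the data. In the worst norms, exact search with logarithmic depth and linear size needs leaves of size $2^{\Theta(d_0^2)}$, and reaching a given cell diameter costs $\Theta(d_0^2)$ levels beyond the metric entropy. In the range $4\log d\le d_0\le\kappa^{1/1000}$, the leaf size for each norm with large $\ell_1$-distortion $\kappa$ is determined by $\kappa$, up to the constant in the exponent.

The constants are large, and we make no claim about practical performance. The lower bounds apply only to hyperplane tests. We leave open the best leaf size for a given norm outside the stated range, and whether the additive term in Theorem 3.6 must be quadratic in $\ell_1$ itself.
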